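\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Long-Run Certainty Equivalents with Jumps]{Long-Run Certainty Equivalents in Markets Modelled by L\'evy-Ornstein-Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

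\begin{abstract}
We study the certainty equivalent of an agent with exponential utility who trades an additive Ornstein-Uhlenbeck price with constant coefficients over a long horizon $T$. For Brownian noise it is known to grow like $\lambda^2T^2/4$, where $\lambda$ is the speed of mean reversion. We show that jumps change this law, however small or rare they are. If the noise has a Brownian part, jumps of both signs and an exponential moment on at least one side, the growth drops to $T^{5/3}$ times an explicit slowly varying factor. For pure-jump noise with the same moment condition and a symmetric $\alpha$-stable small-time limit, the exponent is $(1+2\alpha)/(1+\alpha)$. If the noise has a Brownian part and jumps of one sign only, the certainty equivalent is asymptotic to $k\lambda^2T^2$, where $k\approx0.1498$ is the same for every nonzero L\'evy measure. In each case we find the exact leading term and construct strategies that attain it.
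\end{abstract}

\maketitle

\section{Introduction}

Electricity prices revert to an equilibrium level, have spikes and may become negative. Additive Ornstein-Uhlenbeck (OU) processes driven by L\'evy noise can reproduce these features and are a standard model for power markets \cite{BKM}. Piccirilli and Vargiolu \cite{PV} take such a process as the price of a continuously traded asset and solve the portfolio problem for a logarithmic utility. They treat jump-diffusions and pure-jump processes, and sort the models by the signs of the jumps. They also examine the Merton ratio, an approximation in which the jumps are replaced by a Brownian motion of equal variance. They point out that their reduction of the Hamilton-Jacobi-Bellman (HJB) equation fails for an exponential utility.

In this work we ask how much this market is worth to an exponential investor with a long horizon, and whether the jumps can be replaced by their variance when computing that amount.

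For continuous prices the first question is well understood. F\"ollmer and Schachermayer \cite{FS} compute long-run growth rates of utility for a geometric OU process. For an additive Gaussian OU price with speed $\lambda$, Guasoni, Nagy and R\'asonyi \cite{GNR} show that the certainty equivalent grows like $\lambda^2T^2/4$, whatever the volatility. They also obtain growth rates under superlinear mean reversion, and Hoffmann and R\'asonyi \cite{HR} treat sublinear mean reversion with a trend. Dolinsky \cite{D} proves that any delay in observing the Gaussian price makes the growth linear. All these papers use Brownian noise. In geometric L\'evy models, which have jumps but no mean reversion, the growth is linear \cite{FM}. We know of no earlier result on this growth rate for prices that have both features.

We find that the jumps cannot be replaced by their variance. Suppose first that the noise has a Brownian part, jumps of both signs and an exponential moment on at least one side. Then the certainty equivalent is of order $T^{5/3}B(T)^{2/3}$, where $B(T)=O(\log T)$ measures how light the tails of the jumps are. This is the case $\alpha=2$ of Theorem \ref{two}. The theorem also covers pure-jump noise with a symmetric $\alpha$-stable small-time limit, for which the exponent is $(1+2\alpha)/(1+\alpha)$. Suppose instead that the noise has a Brownian part and jumps of one sign only. Then the growth stays quadratic, but the constant falls from $1/4$ to about $0.1498$, regardless of the intensity and the law of the jumps (Theorem \ref{one}). Finally, in the compound Poisson model with Pareto spikes tested in \cite{PV}, started at or above its floor, the growth is linear and its rate equals the spike intensity (Proposition \ref{spike}).

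The proofs do not solve the HJB equation. We build explicit sub- and supersolutions that agree to leading order. As in \cite{GNR,HR}, the main part of our position is generated by a function of price and time to maturity. The new point is that jumps limit the slope of this function, so that a fixed budget of convexity has to be spread over the price levels. For jumps of one sign only one slope is limited, and we are led to the monotone follower problem of Bene\v{s}, Shepp and Witsenhausen \cite{BSW}.

Section 2 sets up the control problem and a Verification Theorem. Section 3 states the main results. Section 4 explains the mechanism and states the estimates on the Hamiltonian, and Section 5 gives examples. The estimates are proved in Appendix A and the main theorems in Appendix B.

\section{The Optimal Portfolio Problem}

Let $L$ be a real L\'evy process with triplet $(b,\sigma^2,\nu)$, relative to a filtration $(\cF_t)$ satisfying the usual conditions. If $F$ is Borel, locally bounded, bounded below and $C^2$ near the origin, we set
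\begin{equation}\label{gen}
\cL F=bF'(0)+\frac{\sigma^2}2F''(0)+\int_\bR\bigl[F(y)-F(0)-F'(0)\,y\ind_{|y|\le1}\bigr]\,\nu(dy)\ \in(-\infty,\infty].
\end{equation}
This functional is monotone in the following sense:
\begin{equation}\label{mono}
F_1\le F_2\ \text{ and }\ F_1(0)=F_2(0)\quad\Longrightarrow\quad\cL F_1\le\cL F_2 .
\end{equation}
The cumulant function of $L$ is $\kappa(u)=\cL[e^{uy}]=\log\bE[e^{uL(1)}]$.

The price follows the dynamics of \cite{PV} with constant coefficients,
\begin{equation}\label{price}
dS(t)=-\lambda S(t)\,dt+dL(t),\qquad S(0)=s_0,
\end{equation}
where $\lambda>0$. An agent who holds $\pi(t)$ units of the asset has gains $X(t)=\int_0^t\pi\,dS$. For $N\ge1$, let $\rho_N$ be the first time at which $|\Delta L|>N$, and put $\rho_\infty=\infty$.

\begin{definition}[Admissible controls]
A predictable $S$-integrable process $\pi$ on $[0,T]$ is admissible if $\sup_{t\le T,\,t<\rho_N}e^{-X(t)}$ is integrable for every finite $N$.
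\end{definition}

Strategies whose gains are bounded below are admissible. So are bounded strategies, because before $\rho_N$ the process $L$ agrees with a L\'evy process with bounded jumps. Our lower bounds use bounded strategies only, so the results also hold for that smaller class.

\begin{definition}[Certainty equivalent]
The certainty equivalent for the horizon $T$ is
$$
\cC(T)=\sup_{\pi\text{ admissible}}\ -\log\bE\bigl[e^{-X(T)}\bigr].
$$
\end{definition}

We have set the absolute risk aversion to one; for risk aversion $\gamma$ the value is $\cC(T)/\gamma$. When $\nu=0$ and $\sigma>0$, it is known from \cite{GNR} (see also \cite[Section 2]{D}) that
\begin{equation}\label{gauss}
\cC(T)=\frac{\lambda^2T^2}4+\frac{(b-\lambda s_0)^2}{2\sigma^2}\,T .
\end{equation}

We call $D$ a \emph{remainder} if it is convex, $C^2$, and $D(0)=D'(0)=0$. For $N\in[1,\infty]$ we define the Hamiltonian
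$$
\Gamma^N(s,u,D)=\lambda su-\cL\bigl[e^{uy-D(y)}\ind_{|y|\le N}\bigr],\qquad \Gamma=\Gamma^\infty .
$$
It is concave in $u$ and nondecreasing in $D$. Since $D\ge0$, formula \eqref{gen} gives
\begin{equation}\label{easy}
\Gamma(s,u,D)\ge\lambda su-\kappa(u)+\tfrac12\sigma^2D''(0).
\end{equation}
Let $\tau$ denote the time to maturity. A function $V(\tau,s)$ that is convex and $C^2$ in $s$ has at each point the remainder
$$
D_V(y)=V(\tau,s+y)-V(\tau,s)-V_s(\tau,s)\,y .
$$
If the position is written as $\pi=-V_s-u$, the HJB equation for the certainty equivalent reads $V_\tau=\sup_u\Gamma(s,u,D_V)$, with $V(0,\cdot)=0$.

\begin{theorem}[Verification Theorem]\label{ver}
Let $V\in C^{1,2}([0,T]\times\bR)$ be convex in $s$, and put $Y(t)=\exp\{-X(t)-V(T-t,S(t))\}$.
\begin{enumerate}
\item Assume that $V$ is bounded below, that $V(0,\cdot)\ge0$, and that for some finite $N$ we have $V_\tau\ge\Gamma^N(s,u,D_V)$ for all $(\tau,s,u)$. Then $\cC(T)\le V(T,s_0)$.
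\item Assume that $V_\tau\le\Gamma(s,u(\tau,s),D_V)$ for a locally bounded Borel function $u$. Then $Y$ is a supermartingale for the strategy $\pi(t)=-(V_s+u)(T-t,S(t-))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $u(t)=-\pi(t)-V_s(T-t,S(t-))$ and $Y^N(t)=Y(t)\ind_{t<\rho_N}$. A jump of size $y$ multiplies $Y^N$ by $e^{uy-D_V(y)}\ind_{|y|\le N}$. By It\^o's formula, whenever $Y^N$ is a special semimartingale its drift is
$$
Y^N(t-)\bigl[V_\tau-\Gamma^N(S(t-),u(t),D_V)\bigr]\,dt .
$$
In (1), admissibility makes $\sup_tY^N(t)$ integrable. So $Y^N$ is special, and it is a true submartingale. Hence $\bE[e^{-X(T)}]\ge\bE[Y^N(T)]\ge e^{-V(T,s_0)}$. In (2), the hypothesis bounds the jump integral in $\Gamma$ locally, so $Y$ is special. It is then a positive local supermartingale, hence a supermartingale.
\end{proof}

We close positions with the following strategy. Its Gaussian version appears in \cite[Section 2]{D}.

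\begin{lemma}[Linear unwinding]\label{static}
Let $\rho\le T$ be a stopping time and let $u$ be bounded and $\cF_\rho$-measurable. If $\pi(t)=-u\,(1+\lambda(T-t))$ on $(\rho,T]$, then
$$
-\log\bE\bigl[e^{-(X(T)-X(\rho))}\,\big|\,\cF_\rho\bigr]=(T-\rho)\bigl(\lambda uS(\rho)-\kappa(u)\bigr).
$$
\end{lemma}
\begin{proof}
By \eqref{price} and integration by parts, $X(T)-X(\rho)=\lambda u(T-\rho)S(\rho)-u(L(T)-L(\rho))$.
\end{proof}

\section{Long-Run Value for an Exponential Utility}

Throughout, $L$, $\lambda$ and $s_0$ are fixed, and $f\sim g$ means that $f/g\to1$ as $T\to\infty$. We write $\xi$ for a standard normal variable, and $\varphi$ and $\Phi$ for its density and distribution function.

\subsection{Jumps of both signs}
Two features of the noise enter the answer. The first is its behavior at small scales.

\begin{assumption}\label{ass}
There are $\alpha\in(0,2]$, $\varsigma>0$ and $b_0\in\bR$ such that $t^{-1/\alpha}(L(t)-b_0t)$ converges in law to $\varsigma Z$ as $t\downarrow0$, where $\bE[e^{i\omega Z}]=e^{-|\omega|^\alpha/2}$.
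\end{assumption}

If $\sigma>0$, this holds for every $\nu$, with $\alpha=2$ and $\varsigma=\sigma$. If $\sigma=0$, it holds for instance when $\nu$ has a density $K|y|^{-1-\alpha}(1+O(|y|))$ near the origin, with $K>0$ and $0<\alpha<2$. This includes the normal inverse Gaussian processes and the CGMY processes of positive index.

The second feature is the size of the tails, which we measure by
$$
\beta_\pm(T)=\sup\{u\ge0:\ \kappa(\pm u)\le T\},\qquad B(T)=\beta_+(T)+\beta_-(T).
$$
Suppose that $\nu$ charges both half-lines and that $\kappa(u)<\infty$ for some $u\ne0$. Then $B$ is positive, nondecreasing, slowly varying and $O(\log T)$, by Lemma \ref{tails}. Finally, put
\begin{equation}\label{Aalpha}
\psi(p)=-\frac12e^{p^2/2}\,\bE\bigl[|\xi|^\alpha\cos(p\xi)\bigr],\qquad
A_\alpha=\frac4{1+\alpha}\int_0^\infty\frac{\psi''(p)\,dp}{\bigl(p\psi'(p)-\psi(p)\bigr)^{1+1/\alpha}} .
\end{equation}
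Lemma \ref{area} shows that $0<A_\alpha<\infty$, $A_1=2\pi$ and $A_2=8\sqrt2/3$.

\begin{theorem}\label{two}
Let Assumption \ref{ass} hold. Suppose that $\nu$ charges both $(0,\infty)$ and $(-\infty,0)$, and that $\kappa(u)<\infty$ for some $u\neq0$. Then
$$
\cC(T)\sim\frac{1+\alpha}{1+2\alpha}\left(\frac{\lambda^2\varsigma B(T)}{A_\alpha}\right)^{\frac\alpha{1+\alpha}}T^{\frac{1+2\alpha}{1+\alpha}} .
$$
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{corollary}[The $5/3$ law]\label{53}
If $\sigma>0$, $\nu$ charges both half-lines and $\kappa(u)<\infty$ for some $u\ne0$, then
$$
\cC(T)\sim\frac3{10}\Bigl(\frac34\,\lambda^2\sigma B(T)\Bigr)^{2/3}\,T^{5/3}.
$$
\end{corollary}

\subsection{Jumps of one sign}
Let $x_0\approx0.6388$ be the unique root in $(0,1)$ of the equation $(1-x^2)\varphi(x)=x^3\Phi(x)$, and put
\begin{equation}\label{k}
k=\frac14-\frac{1-x_0^2}{8\,\Phi(x_0)}\approx0.1498 .
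\end{equation}
The next result needs no moment condition.

\begin{theorem}\label{one}
Suppose that $\sigma>0$, and that $\nu$ is nonzero and concentrated on one of the half-lines $(0,\infty)$ and $(-\infty,0)$. Then $\cC(T)\sim k\,\lambda^2T^2$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
In the terminology of \cite{PV}, Corollary \ref{53} concerns case A, Theorem \ref{one} concerns cases B and C, and \eqref{gauss} is case D. Replacing the jumps by a Brownian motion of any variance gives $\lambda^2T^2/4$ to leading order. This overstates the value by about $67\%$ under the hypotheses of Theorem \ref{one}, and by an unbounded factor under those of Theorem \ref{two}.
\end{remark}

\begin{remark}
The theorems do not cover time-dependent coefficients, noise with no exponential moment on either side, or pure-jump noise that violates Assumption \ref{ass}. One model of the last kind is treated in Proposition \ref{spike}. We do not estimate the speed of convergence.
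\end{remark}

\section{Estimating the Hamiltonian: a Budget for Convexity}

From now on $C$ is a finite positive constant that may change from line to line. It may depend on the model and on fixed auxiliary parameters such as $\eps$, but not on $T$, $\tau$, $s$ or $u$. In this section, except in Lemma \ref{tails}, we suppose that Assumption \ref{ass} holds with $\varsigma=1$ and $b_0=0$.

\subsection{Definition and intuition}
Let $\cL_\alpha$ be the functional \eqref{gen} for the triplet of $Z$. For $a>0$, define
$$
\Psi(v,a)=\cL_\alpha\bigl[e^{vz-az^2/2}\bigr],\qquad H(x,a)=\sup_{v\in\bR}\{xv-\Psi(v,a)\}.
$$
Let $a_*(x)=\sup\{a>0:H(x,a)<1\}$, with $\sup\emptyset=0$.

The following heuristic guides the proofs. The position $-V_s$ earns $D_V(y)\geq 0$ on a move of size $y$, so convexity is the source of profit. Suppose that the agent wants to earn at a large rate $c$ at every price. The relevant moves have size $\ell=c^{-1/\alpha}$, and the relevant prices are of order $r=c\ell/\lambda$. At these scales the maximized Hamiltonian is close to $c\,H(s/r,\ell^2V_{ss})$. The agent therefore needs $V_{ss}\ge\ell^{-2}a_*(s/r)$, which costs a total convexity of $\lambda^{-1}c^{1+1/\alpha}\int a_*$.

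On the other hand, Lemma \ref{static} shows that a slope $\lambda\tau u$ amounts to carrying an exposure $u$ to the noise until maturity. Jumps make exposures outside $[-\beta_-(T),\beta_+(T)]$ too costly. The total convexity available is thus $\lambda\tau B(T)$. Equating the two amounts and integrating $c$ over $\tau$ gives the formula of Theorem \ref{two}, in view of the next lemma.

\begin{lemma}\label{area}
The supremum defining $H$ is attained at a unique point, which depends continuously on $(x,a)$. The function $H$ is continuous, and strictly increasing in $a$. The function $a_*$ is continuous, even and nonincreasing on $[0,\infty)$, and
$$
a_*(0)>0,\qquad a_*(x)\le\frac C{1+x^2},\qquad\int_\bR a_*(x)\,dx=A_\alpha .
$$
Moreover, $A_1=2\pi$ and $A_2=8\sqrt2/3$.
\end{lemma}

\subsection{Bounds}
The first estimate describes the Hamiltonian where convexity protects the agent against large jumps.

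\begin{lemma}\label{local}
\begin{enumerate}
\item Let $c_j\to\infty$, $\ell_j=c_j^{-1/\alpha}$, $\lambda s_j/(c_j\ell_j)\to x$ and $N_j\in[1,\infty]$. Let $D_j$ be remainders such that $\ell_j^2D_j''(\ell_jz)\to a>0$ locally uniformly in $z$. Then
$$
c_j^{-1}\,\Gamma^{N_j}(s_j,v/\ell_j,D_j)\to xv-\Psi(v,a)
$$
locally uniformly in $v$, and the supremum of the left side over $v\in\bR$ tends to $H(x,a)$.
\item There is $C_0$, depending only on $L$, such that
$$
\Gamma(s,u,D)\ge\lambda su-C_0(1+u^\alpha)
$$
for every $s$, every $u>0$ and every remainder $D$ with $D(1/u)\ge1$.
\end{enumerate}
\end{lemma}

Part (1) is stated along sequences. By passing to subsequences, it gives estimates that are uniform for $(x,a)$ in compact subsets of $\bR\times(0,\infty)$, and we use it in this form.

The next two lemmas express the limit that upward jumps put on the slope. Both have mirror versions for downward jumps.

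\begin{lemma}\label{tails}
Let $L$ be any L\'evy process with $\nu((0,\infty))>0$. Fix $\eta\in(0,1)$ such that $\nu((2\eta,\infty))>0$.
\begin{enumerate}
\item We have $\beta_+(T)=O(\log T)$, and $\kappa(\theta\beta_+(T))\le CT^\theta$ for all $\theta\in[0,1]$ and $T\ge1$. The function $\beta_+$ is either identically zero, or positive and slowly varying.
\item Let $\eps>0$ and $\bar u=(1+\eps)\beta_+(T)+\eps$. For every large $T$ there is $y_T\ge\eta$ such that
$$
Q(\tau,s)=\frac\tau{T^2}\Bigl(\frac{s^+}{y_T}\Bigr)^3
$$
satisfies, for all $\tau\in[0,T]$, $s\ge0$ and $u\in\bR$,
\begin{equation}\label{block}
2\lambda s\,(u-\bar u)^+-\int_{[y_T,2y_T]}e^{uy-D_Q(y)}\,\nu(dy)\le\tfrac12Q_\tau .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{barrier}
Suppose that $\nu((0,\infty))>0$. Let $\eps,\theta>0$, and let $\bar u$, $y_T$ and $Q$ be as in Lemma \ref{tails}. There is $m>0$ such that the following holds for all large $T$. Let $c\ge T^\theta$, $\ell=c^{-1/\alpha}$, $s\ge\theta c\ell$, $\tau\in[0,T]$ and $N\ge1+2y_T$. If a remainder $D$ agrees on $[-m\ell,\infty)$ with the remainder $D_Q$ at $(\tau,s)$, then
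$$
\Gamma^N(s,u,D)\le\lambda\bar us+Q_\tau(\tau,s)+\eps c\qquad\text{for all }u\in\bR .
$$
\end{lemma}

The four lemmas of this section are proved in Appendix A.

\section{Examples}

We first evaluate Theorem \ref{two} for some common models. In the first three, $\sigma>0$ and $\nu$ is finite, so that Corollary \ref{53} applies. The jump intensity does not appear in their leading terms.
\begin{enumerate}
\item For double exponential jumps with decay rates $\eta_\pm$, we have $B(T)\to\eta_++\eta_-$. So $\cC(T)$ is asymptotic to a constant times $T^{5/3}$.
\item For Gaussian jumps with standard deviation $\sigma_J$, we have $B(T)\sim2\sqrt{2\log T}/\sigma_J$. The order of growth is $T^{5/3}(\log T)^{1/3}$.
\item If the support of $\nu$ has finite endpoints $-j_-<0<j_+$, then $B(T)\sim(1/j_++1/j_-)\log T$. The order of growth is $T^{5/3}(\log T)^{2/3}$. Here $1/j_++1/j_-$ is the length of the interval $\widehat\Pi$ of normalized positions open to the logarithmic investor of \cite{PV}.
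\item The normal inverse Gaussian process has $\kappa(u)=\mu u+\delta\bigl(\sqrt{p^2-q^2}-\sqrt{p^2-(q+u)^2}\bigr)$ for $|q+u|\le p$. Here $\alpha=1$, $\varsigma=2\delta$, and $B(T)=2p$ for large $T$. Hence
$$
\cC(T)\sim\frac{2\lambda}3\sqrt{\frac{2p\delta}\pi}\ T^{3/2}.
$$
\end{enumerate}

The numerical example of \cite{PV} has no Brownian part, and its noise is a compound Poisson process with Pareto jumps. Neither theorem applies to it, but the same tools give the answer.

\begin{prop}[Heavy-tailed spikes]\label{spike}
Let $L(t)-b_0t$ be a compound Poisson process with intensity $\bar\nu>0$ and positive jumps. Suppose that $\kappa(u)=\infty$ for all $u>0$, and that $s_0\ge b_0/\lambda$. Then $\cC(T)\sim\bar\nu\,T$.
\end{prop}
\begin{proof}
After a shift of the price we may take $b_0=0$. Then $S\ge0$, so Theorem \ref{ver} needs to be checked for $s\ge0$ only. We have
$$
\Gamma^N(s,u,D)=\lambda su+\bar\nu-\int_{(0,N]}e^{uy-D(y)}\,\nu(dy).
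$$
Fix $\eps>0$. Since $\beta_+=0$, inequality \eqref{block} holds with $\bar u=\eps$. It shows that $V=\bar\nu\tau+\lambda\eps\tau s+Q$ satisfies Theorem \ref{ver}(1) with $N=1+2y_T$. Hence $\limsup\cC(T)/T\le\bar\nu+\lambda\eps s_0$.

For the lower bound take $V=(\bar\nu-\eps)\tau-K\log(1+s)$ with $K>0$. Choose $u_0<0$, and then $s_1>0$, such that $\lambda s_1u_0+\bar\nu-\int e^{u_0y}\nu(dy)\ge\bar\nu-\eps$. For $s\le s_1$ the choice $u=u_0$ gives $\Gamma\ge V_\tau$. For $s>s_1$ take $u=2\bar\nu/(\lambda s)$. With $z=y/(1+s)$ we have
$$
uy-D_V(y)\le\frac{2\bar\nu(1+s_1)}{\lambda s_1}\,z-K\bigl(z-\log(1+z)\bigr).
$$
For large $K$ this is at most $\log2$ for all $z\ge0$, and then $\Gamma\ge\bar\nu\geq V_\tau$. The resulting strategy is bounded and $V(0,\cdot)\le0$. By Theorem \ref{ver}(2), $\cC(T)\ge(\bar\nu-\eps)T-K\log(1+s_0)$.
\end{proof}

In this model the long-run value per unit of time depends neither on the speed of mean reversion nor on the size of the spikes.

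\appendix

\section{}

This appendix contains the proofs of the lemmas of Section 4.

\subsection*{Proof of Lemma \ref{area}}
We have $e^{pz-z^2/2}=e^{p^2/2}\,\bE[e^{i\xi(z-p)}]$ and $\cL_\alpha[e^{i\omega z}]=-|\omega|^\alpha/2$. Hence $\Psi(p,1)=\psi(p)$ and, by scaling,
$$
\Psi(v,a)=a^{\alpha/2}\,\psi(v/\sqrt a).
$$
The function $\psi$ is even and $\psi(0)<0$. If $\alpha=2$, then $\psi(p)=(p^2-1)/2$. If $\alpha<2$, then $\psi''(p)=\int z^2\cosh(pz)e^{-z^2/2}\nu_\alpha(dz)$, where $\nu_\alpha$ is the L\'evy measure of $Z$. In both cases $\psi''\ge\psi''(0)>0$. Also $\Psi_a=-\frac12\Psi_{vv}<0$. These facts give the assertions on $H$, which is moreover even and convex in $x$.

For $a>0$, the sets $\{a_*>a\}=\{H(\cdot,a)<1\}$ and $\{a_*<a\}=\{H(\cdot,a)>1\}$ are open. So $a_*$ is continuous, even and nonincreasing on $[0,\infty)$. Next,
$$
H(0,a)=a^{\alpha/2}|\psi(0)|,\qquad H(x,a)\ge|x|\sqrt a-a^{\alpha/2}\psi(1).
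$$
Thus $a_*(0)>0$, and $H(x,a)\le1$ forces $a\le C$ and $|x|\sqrt a\le C$. This proves the bound on $a_*$.

The function $h(p)=p\psi'(p)-\psi(p)$ increases from $|\psi(0)|$ to $\infty$ on $[0,\infty)$. At $x=a^{(\alpha-1)/2}\psi'(p)$ the maximizer is $v=p\sqrt a$, and $H(x,a)=a^{\alpha/2}h(p)$. So the section of $\{H<1\}$ at height $a=h(p)^{-2/\alpha}$ is the interval $|x|<\psi'(p)h(p)^{(1-\alpha)/\alpha}$. Integrating over the height gives
$$
\int_\bR a_*\,dx=\frac4\alpha\int_0^\infty\psi'\,h'\,h^{-2-1/\alpha}\,dp=\frac4{1+\alpha}\int_0^\infty\psi''\,h^{-1-1/\alpha}\,dp=A_\alpha .
$$
The boundary term at infinity vanishes because $\psi'h^{-1-1/\alpha}=xa\le C\sqrt a$ along the curve $H=1$.

For $\alpha=2$ we have $h=(1+p^2)/2$, which gives $A_2=8\sqrt2/3$. For $\alpha=1$ we have $\nu_1(dz)=dz/(2\pi z^2)$, so $\psi''=e^{p^2/2}/\sqrt{2\pi}$. Since $h'=p\psi''$ and $h(0)=1/\sqrt{2\pi}$, we get $h=\psi''$ and $A_1=2\pi$. \qed

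\subsection*{Proof of Lemma \ref{local}}
Let $F_j$ be uniformly bounded functions that converge to $F$ in $C^2$ on every compact interval. We claim that
\begin{equation}\label{conv}
c_j^{-1}\,\cL\bigl[F_j(y/\ell_j)\bigr]\to\cL_\alpha F .
\end{equation}
The left side is the functional \eqref{gen} for the triplet of $L(1/c_j)/\ell_j$, applied to $F_j$. In Khintchine's form it equals $\gamma_jF_j'(0)+\int\widetilde F_j\,dK_j$. Here $\gamma_j\in\bR$, $K_j$ is a finite measure, and
$$
\widetilde F(z)=\Bigl(F(z)-F(0)-\frac{F'(0)z}{1+z^2}\Bigr)\frac{1+z^2}{z^2},\qquad\widetilde F(0)=\tfrac12F''(0).
$$
By \cite[\S19, Theorem 1]{GK}, infinitely divisible laws converge weakly exactly when the numbers $\gamma_j$ converge and the measures $K_j$ converge weakly, the limits being those of the limit law. The functions $\widetilde F_j$ are eventually uniformly bounded, and they converge locally uniformly to the continuous function $\widetilde F$. So Assumption \ref{ass} gives \eqref{conv}.

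(1) Let $v_j\to v$. The functions $v_jz-D_j(\ell_jz)$ are concave, vanish at $0$, and converge to $vz-az^2/2$ in $C^2$ on compact intervals. Hence for large $j$ they are negative outside a fixed interval. Since $N_j/\ell_j\to\infty$, we can apply \eqref{conv} to $F_j(z)=e^{v_jz-D_j(\ell_jz)}\ind_{|z|\le N_j/\ell_j}$. This proves the locally uniform convergence. The suprema converge because the functions of $v$ are concave and their limit tends to $-\infty$ as $|v|\to\infty$.

(2) Fix a bounded $C^2$ function $F$ with $F(z)=e^z$ for $z\le1$ and $F(z)\ge1$ for $z\ge1$. By convexity, $D(y)\ge uy$ for $y\ge1/u$. Hence $e^{uy-D(y)}\le F(uy)$ for all $y$. The quantity $\cL[F(uy)]$ is bounded for bounded $u$, and it is $O(u^\alpha)$ as $u\to\infty$ by \eqref{conv}. We conclude by \eqref{mono}. \qed

\subsection*{Proof of Lemma \ref{tails}}
For $u\ge0$ put $M(u)=\int_{[\eta,\infty)}e^{uy}\nu(dy)$. This function is log-convex and $M(u)\ge e^{2\eta u}/C$. The remaining terms of $\kappa(u)$ are at most $C(1+u^2)e^{\eta u}$ in absolute value. Therefore
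\begin{equation}\label{M}
\tfrac12M(u)-C\le\kappa(u)\le2M(u)+C,\qquad u\ge0 .
\end{equation}

(1) Write $\beta=\beta_+(T)$. Fatou's lemma gives $\kappa(\beta)\le T$, so $M(\beta)\le CT$ and $\beta=O(\log T)$. Log-convexity gives $M(\theta\beta)\le M(0)^{1-\theta}M(\beta)^\theta\le CT^\theta$, and \eqref{M} transfers this bound to $\kappa$. In particular, for fixed $K>1$ and $\theta<1$, we have $\beta_+(T)\ge\theta\beta_+(KT)$ for large $T$. This is slow variation. Finally, by convexity of $\kappa$, we have $\beta_+(T)>0$ exactly when $\kappa$ is finite somewhere on $(0,\infty)$.

(2) We first check that $M(\bar u-\eps/2)/T\to\infty$. If $\beta_+$ is bounded, then $\bar u-\eps/2$ eventually exceeds $\sup\beta_+$, beyond which $M$ is infinite. If $\beta_+$ is unbounded, then $\kappa$ is finite and continuous on $[0,\infty)$, so $\kappa(\beta)=T$. Log-convexity and \eqref{M} then give
$$
M((1+\eps)\beta)\ge M(0)^{-\eps}M(\beta)^{1+\eps}\ge T^{1+\eps}/C .
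$$
Now let $J_i=[2^i\eta,2^{i+1}\eta]$ for $i\geq0$. We have
$$
M(\bar u-\eps/2)\le\sum_{i\ge0}e^{-\eps2^{i-1}\eta}\int_{J_i}e^{\bar uy}\,\nu(dy),
$$
and the weights are summable. So for large $T$ one of these intervals, say $J=[y_T,2y_T]$, satisfies
$$
\int_Je^{\bar uy}\,\nu(dy)\ge K_0T,\qquad\text{where }K_0=\sup_{q\ge0}\ 4(\lambda q)^{3/2}e^{24\sqrt{\lambda q}+8-q}<\infty .
$$
Put $\zeta=s/(Ty_T)$ and $q=(u-\bar u)^+y_T$. For $s\geq0$, $T\geq1$ and all real $y$,
\begin{equation}\label{DQ}
Q_\tau=T\zeta^3,\qquad D_Q(y)\le3\zeta\,(y/y_T)^2+|y/y_T|^3 .
\end{equation}
The first term of \eqref{block} equals $2\lambda T\zeta q$. If $4\lambda q\le\zeta^2$, it is at most $Q_\tau/2$. Otherwise $q>0$ and $\zeta<2\sqrt{\lambda q}$. Since $D_Q\le12\zeta+8$ on $J$, we then have
$$
\int_Je^{uy-D_Q(y)}\,\nu(dy)\ge K_0T\,e^{q-24\sqrt{\lambda q}-8}\ge4T(\lambda q)^{3/2}\ge2\lambda T\zeta q .
$$
So \eqref{block} holds in both cases. \qed

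\subsection*{Proof of Lemma \ref{barrier}}
Fix an even $C^2$ function $\chi_0:\bR\to[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. Choose $m$ such that $m^{-\alpha}\cL_\alpha\chi_0>-\eps/2$, and put $\chi(y)=\chi_0(y/(m\ell))$. By \eqref{conv} and the symmetry of $Z$, for large $T$,
$$
\cL\chi\ge-\eps c/2,\qquad d:=\cL[y\chi]=o(c\ell).
$$
Also $m\ell<\eta$ for large $T$, and so $0\le\cL[y^2\chi]\le C$. Keep the notation $J$, $\zeta$ of the previous proof. By \eqref{DQ} and the inequality $e^z\ge1+z$,
$$
e^{uy-D(y)}\ind_{|y|\le N}\ge\chi(y)\Bigl(1+uy-\frac{3\zeta+1}{\eta^2}\,y^2\Bigr)+\ind_J(y)\,e^{uy-D_Q(y)},
$$
with equality at $y=0$. Hence \eqref{mono} gives
$$
\Gamma^N(s,u,D)\le(\lambda s-d)u+\frac{\eps c}2+C(1+\zeta)-\int_Je^{uy-D_Q(y)}\,\nu(dy).
$$
Since $s\ge\theta c\ell$, we have $|d|\le\lambda s$ for large $T$, and therefore
$$
(\lambda s-d)u\le\lambda\bar us+|d|\bar u+2\lambda s(u-\bar u)^+ .
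$$
Here $|d|\bar u=o(c)$, because $\ell\log T\to0$. Also $C(1+\zeta)\le2C+C\zeta^3\le2C+Q_\tau/2$ for large $T$. The claim now follows from \eqref{block}. \qed

\section{}

This appendix contains the proofs of the main theorems. Replacing $S$ by $(S-b_0/\lambda)/\varsigma$ and $L(t)$ by $(L(t)-b_0t)/\varsigma$ does not change $\cC(T)$. In the setting of Theorem \ref{two}, the removed drift changes $\kappa$ by $O(\log T)$ on the relevant range. So for large $T$ the new $B(T)$ lies between $\varsigma B(T/2)$ and $\varsigma B(2T)$, and it is asymptotic to $\varsigma B(T)$. We may therefore assume that $\varsigma=1$ and $b_0=0$.

In each step $\eps>0$ is fixed and $T$ is large. The terms $o(\cdot)$ refer to $T\to\infty$ and are uniform over the stated range of $(\tau,s)$.

\subsection*{Proof of Theorem \ref{two}}

\emph{Step 1: a family of convex functions.} Let $a\ge0$ be even and continuous, with $0<A:=\int a<\infty$, and let $W$ be an even function with $W''=a$. Let $u_\pm=u_\pm(T)\ge0$ satisfy $1/C\le u_++u_-\le C\log T$. For $\tau\in[0,T]$ put $\bar\tau=\tau+\eps^2T$, and define $c=c(\tau)$ by
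\begin{equation}\label{c}
A\,c^{1+1/\alpha}=\lambda^2(u_++u_-)\,\bar\tau .
\end{equation}
Put $\ell=c^{-1/\alpha}$, $n=c/\lambda$, $r=n\ell$ and $x=s/r$. Then
$$
T^{\frac\alpha{1+\alpha}}/C\le c\le C(T\log T)^{\frac\alpha{1+\alpha}},\qquad \ell\log T\to0,\qquad\ell^{-1}\le T .
$$
Define $\Lambda(s)=\lambda(u_+s^++u_-s^-)$ and
$$
w(\tau,s)=n^2W(x)+\frac\lambda2(u_+-u_-)\,\bar\tau s .
$$
By \eqref{c}, $n^2A/r=\lambda(u_++u_-)\bar\tau$. Moreover $n$ and $r$ are proportional to $\bar\tau^{\alpha/(1+\alpha)}$ and $\bar\tau^{(\alpha-1)/(1+\alpha)}$ respectively. Hence
\begin{align}
w&=\bar\tau\Lambda(s)+n^2\Bigl[W(x)-\frac A2|x|\Bigr],\label{w}\\
w_\tau&=\Lambda(s)+\frac{n^2}{\bar\tau}\Bigl[W(x)+\frac{1-\alpha}{1+\alpha}\bigl(xW'(x)-W(x)\bigr)-\frac A2|x|\Bigr],\label{wt}\\
\ell^2w_{ss}(\tau,s+\ell z)&=a(x+z/n).\label{wss}
\end{align}
For bounded $x$, \eqref{wt} gives $w_\tau=O(r\log T+c^2/T)=o(c)$. Since $|W'|\le A/2$, we also have
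\begin{equation}\label{w0}
|w(\tau,s_0)|\le C(c^2+T\log T)=o\bigl(T^{\frac{1+2\alpha}{1+\alpha}}\bigr).
\end{equation}
Finally, for $\theta\in(0,1]$,
\begin{equation}\label{intc}
\int_0^{\theta T}c\,d\tau=\frac{1+\alpha}{1+2\alpha}\Bigl(\frac{\lambda^2(u_++u_-)}A\Bigr)^{\frac\alpha{1+\alpha}}T^{\frac{1+2\alpha}{1+\alpha}}\Bigl[(\theta+\eps^2)^{\frac{1+2\alpha}{1+\alpha}}-(\eps^2)^{\frac{1+2\alpha}{1+\alpha}}\Bigr].
\end{equation}

\smallskip
\emph{Step 2: upper bound.} Let $\eps<A_\alpha$ and $u_\pm=(1+\eps)\beta_\pm(T)+\eps$. Take $a=(a_*-\delta)^+$, with $\delta>0$ so small that $A\ge A_\alpha-\eps$. The support of $a$ is an interval $[-R_0,R_0]$. Choose $R>R_0$ with $a_*(R)\ge\delta/2$. Then $a+\delta/2\le a_*$ on $[-R,R]$, so that
\begin{equation}\label{H1}
H(x,a(x)+\delta/2)\le1\qquad\text{for }|x|\le R .
\end{equation}
Take $W(x)=\frac12\int|x-x'|\,a(x')\,dx'$. Then $W(x)\ge A|x|/2$, with equality for $|x|\ge R_0$. By \eqref{w}, $w\ge0$ everywhere and $w=\bar\tau\Lambda$ for $|x|\ge R_0$.

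Let $Q$ and $y_T$ come from Lemma \ref{tails}(2). Let $\widetilde Q$ and $\tilde y_T$ be their mirror versions, so that $\widetilde Q$ vanishes for $s\ge0$. Put $N=1+2\max(y_T,\tilde y_T)$ and
$$
V=(1+\eps)\int_0^\tau c+w+Q+\widetilde Q\ \ge0 .
$$
We check that $V_\tau\ge\sup_u\Gamma^N(s,u,D_V)$.

Let $|x|\le R$, and put $D(y)=D_V(y)+\delta y^2/(4\ell^2)$. We have $(Q+\widetilde Q)_{ss}\le C|s|/T$ and $r=o(T)$. By \eqref{wss}, it follows that $\ell^2D''(\ell z)=a(x)+\delta/2+o(1)$, locally uniformly in $z$. Lemma \ref{local}(1) and \eqref{H1} give
$$
\sup_u\Gamma^N(s,u,D_V)\le\sup_u\Gamma^N(s,u,D)\le(1+o(1))\,c,
$$
while $V_\tau\ge(1+\eps-o(1))\,c$.

Let $x>R$. Since $r/\ell\to\infty$, for any fixed $m$ the function $V-Q$ is affine on $[s-m\ell,\infty)$ when $T$ is large. Lemma \ref{barrier}, with $\theta$ small, gives $\Gamma^N\le\Lambda(s)+Q_\tau+\eps c\le V_\tau$. The case $x<-R$ is symmetric.

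Theorem \ref{ver}(1) now yields $\cC(T)\le V(T,s_0)$. We have $(Q+\widetilde Q)(T,s_0)=O(1/T)$ and $u_++u_-\le(1+\eps+2\eps/B(1))B(T)$. The upper bound follows from \eqref{w0} and \eqref{intc}, on letting $T\to\infty$ and then $\eps\to0$.

\smallskip
\emph{Step 3: a subsolution.} Let $\eps<\alpha/8$, $\delta=\eps/8$ and $u_\pm=(1-2\eps)\beta_\pm(T)$. Take
$$
a(x)=a_*(x)+\eps\delta(1+|x|)^{-1-\delta},\qquad W(0)=0 .
$$
Then $A=A_\alpha+2\eps$, and $H(x,a(x))>1$ for all $x$. Since $0\le W\le xW'\le A|x|/2$, formulas \eqref{w} and \eqref{wt} give $w\le\bar\tau\Lambda$ and $w_\tau\le\Lambda$. Put $T'=(1-\eps)T$ and
$$
V=(1-\eps)\int_0^\tau c+w,\qquad \tau\in[0,T'].
$$
Thus $V_\tau\le(1-\eps)c+\Lambda(s)$. We define $u(\tau,s)$ such that $\Gamma(s,u,D_V)\ge V_\tau$. By symmetry it is enough to treat $s\ge0$. The constant $R\ge1$ is chosen in case (b) and does not depend on $T$.

(a) \emph{Suppose that $x\le R$.} Take $u=v/\ell$, where $v$ is the maximizer in $H(x,a(x))$. By \eqref{wss} and Lemma \ref{local}(1), $\Gamma\ge(1-o(1))c$. This suffices because $\Lambda(s)=o(c)$.

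(b) \emph{Suppose that $x>R$, and that $s\le T^{1-\eps/2}$ or $\beta_+=0$.} Take $u=u_++2c/(\lambda s)$, so that $v:=u\ell=u_+\ell+2/x$. We have $1/u\le s$, and $w_{ss}\ge\eps\delta\,\ell^{-2}(3x)^{-1-\delta}$ on $[s,2s]$. Hence
$$
D_V(1/u)\ge\frac{\eps\delta}{18\,x^{1+\delta}v^2},\qquad x^{1+\delta}v^2\le8R^{\delta-1}+2u_+^2\,\ell^2x^{1+\delta}.
$$
The last term is zero if $\beta_+=0$. If $s\le T^{1-\eps/2}$, then \eqref{c} gives $x\ell^2=\lambda s/c^{1+1/\alpha}\le CT^{-\eps/2}$. In particular $x\le\ell^{-2}\le T^2$, so the last term is $O(T^{-\eps/4}\log^2T)$. Also $v\le2/R+o(1)$. We can therefore fix $R$ such that, for large $T$,
$$
D_V(1/u)\ge1,\qquad C_0(1+u^\alpha)=C_0(1+cv^\alpha)\le c .
$$
Lemma \ref{local}(2) then gives $\Gamma\ge\lambda su-c=\Lambda(s)+c$.

(c) \emph{Suppose that $x>R$, $s>T^{1-\eps/2}$ and $\beta_+>0$.} Take $u=(1-\eps)\beta_+(T)$. By \eqref{easy} and Lemma \ref{tails}(1),
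$$
\Gamma\ge\Lambda(s)+\eps\lambda\beta_+(1)\,T^{1-\eps/2}-CT^{1-\eps}\ge\Lambda(s)+c,
$$
because $c=o(T^{3/4})$.

\smallskip
\emph{Step 4: lower bound.} For fixed $T$, the functions $u$ and $V_s$ of Step 3 are bounded. On $[0,T']$ we use the strategy of Theorem \ref{ver}(2) with horizon $T'$. It satisfies
$$
\bE\bigl[e^{-X(T')-V(0,S(T'))}\bigr]\le e^{-V(T',s_0)} .
$$
On $(T',T]$ we use Lemma \ref{static}, with $u=\eps u_+$ if $S(T')\ge0$ and $u=-\eps u_-$ otherwise. By Lemma \ref{tails}(1), $\kappa(u)\le CT^\eps$. The conditional certainty equivalent of this last period is therefore at least
$$
\eps^2T\Lambda(S(T'))-CT^{1+\eps}\ge V(0,S(T'))-CT^{1+\eps}.
$$
The tower property gives $\cC(T)\ge V(T',s_0)-CT^{1+\eps}$. The last term is negligible, since $\eps<\alpha/(1+\alpha)$. The lower bound follows from \eqref{w0} and \eqref{intc}, on letting $T\to\infty$ and then $\eps\to0$. \qed

\subsection*{Proof of Theorem \ref{one}}
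We have $\alpha=2$ and $\sigma=1$. After a reflection we may assume that the jumps are positive.

\smallskip
\emph{Step 1: the limit function.} Put $\mu_j(x)=\bE[((x+\xi)^+)^j]$. Then $\mu_j'=j\mu_{j-1}$ for $j\geq2$, and
$$
\mu_1=x\Phi+\varphi,\qquad\mu_2=x\mu_1+\Phi,\qquad\mu_3=x\mu_2+2\mu_1 .
$$
The equation for $x_0$ gives $\mu_2(x_0)=\Phi(x_0)/(1-x_0^2)$ and $\mu_3(x_0)=3x_0\mu_2(x_0)$. Define
$$
g(x)=\frac{x^2}2+\frac14-\frac{\mu_4(x)}{12\,\mu_2(x_0)}\quad\text{for }x\le x_0,\qquad g(x)=g(x_0)\quad\text{for }x>x_0,
$$
and let $G(\tau,s)=\lambda^2\tau^2g(s/\sqrt\tau)$. Up to a factor, $G$ is the value function of the monotone follower problem with quadratic cost \cite{BSW}. We use only its explicit form.

We have $g'(x_0)=g''(x_0)=0$, and $g''=1-\mu_2/\mu_2(x_0)\in[0,1]$ on $(-\infty,x_0]$. So $g$ is $C^2$, convex and nonincreasing. Since $\mu_4(0)=3/2$, we have $g(0)=k$. The function $\tau^2\mu_4(s/\sqrt\tau)$ solves the heat equation, which gives
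\begin{equation}\label{G}
G_\tau=\tfrac12G_{ss}+\tfrac12\lambda^2\bigl(s\wedge x_0\sqrt\tau\bigr)^2
\end{equation}
for $s\le x_0\sqrt\tau$. Both sides are constant in $s$ beyond that point, so \eqref{G} holds everywhere. It shows that $g(x_0)=x_0^2/4$. Therefore
\begin{equation}\label{Gb}
0\le G\le\lambda^2\Bigl(\frac{\tau(s^-)^2}2+\frac{\tau^2}4\Bigr).
\end{equation}
In the remaining steps, $\eps<1/3$ and $\bar\tau=\tau+\eps T$.

\smallskip
\emph{Step 2: upper bound.} Take $\bar u$, $y_T$ and $Q$ from Lemma \ref{tails}(2). Put $N=1+2y_T$ and
$$
V=(1+\eps)G(\bar\tau,s)+\lambda\bar u\tau s+Q+\eps T\tau .
$$
We have $V(0,\cdot)\ge0$. The function $V$ is bounded below, because $G$ grows quadratically as $s\to-\infty$.

If $s\ge x_0\sqrt{\bar\tau}+1$, then $D_V=D_Q$ on $[-1,\infty)$. Lemma \ref{barrier}, with $c=T$ and $\theta=x_0\sqrt\eps$, gives $\Gamma^N\le\lambda\bar us+Q_\tau+\eps T\le V_\tau$.

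Let $s<x_0\sqrt{\bar\tau}+1$. Then $Q_{ss}\le1$, and $D_V(y)\le CTy^2$ for $y\in[0,1]$. So we can fix $\eta'\in(0,1)$, independent of $T$, such that $\int_{(0,\eta']}D_V\,d\nu\le\eps T/2$. In \eqref{gen} with $F=e^{uy-D_V}\ind_{|y|\le N}$, the integrand is at least $-D_V(y)$ on $(0,\eta']$ and at least $-1-|u|$ on $(\eta',\infty)$. Hence
$$
\Gamma^N\le\lambda su-\frac{u^2}2+C(1+|u|)+\frac{V_{ss}}2+\frac{\eps T}2\le\frac{V_{ss}}2+\frac{\lambda^2s^2}2+C(1+|s|)+\frac{\eps T}2 .
$$
On the other hand, $(s\wedge x_0\sqrt{\bar\tau})^2\ge s^2-2|s|$ in this region, and $\bar u=O(\log T)$. So \eqref{G} gives
$$
V_\tau\ge\frac{V_{ss}}2+(1+\eps)\frac{\lambda^2s^2}2-C(1+|s|)\log T+\eps T .
$$
For large $T$ we have $C(1+|s|)\log T\le\eps(\lambda^2s^2+T)/2$ for all $s$, and so $V_\tau\ge\Gamma^N$.

By Theorem \ref{ver}(1), $\limsup\cC(T)/T^2\le(1+\eps)^3k\lambda^2+\eps$.

\smallskip
\emph{Step 3: a subsolution.} Define $W$ by $W''(x)=(1+|x|)^{-3/2}$, $W'(+\infty)=0$ and $W(0)=0$. Then $-4\le W'\le0$ and $W(x)\le4x^-$. Put $T'=(1-\eps)T$ and
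$$
V=(1-3\eps)G(\bar\tau,s)+\eps^2T^2\,W(s/\sqrt T)-\eps T\tau,\qquad\tau\in[0,T'] .
$$
By \eqref{G},
\begin{equation}\label{Vt}
V_\tau\le\tfrac12V_{ss}+\tfrac12(1-3\eps)\lambda^2s^2-\eps T .
\end{equation}
Since the jumps are positive, $\kappa$ is finite on $(-\infty,0]$ and $\kappa(u)/u^2\to1/2$ as $u\to-\infty$. Thus
\begin{equation}\label{kap}
\kappa(u)\le\tfrac12(1+\eps)u^2+C\qquad\text{for }u\le0 .
\end{equation}
Take $u=\lambda s$ for $s\le R\sqrt T$ and $u=\lambda T/s$ for $s>R\sqrt T$, where $R\ge1$ is chosen in case (c). We check that $\Gamma(s,u,D_V)\ge V_\tau$.

(a) For $s\le0$, this follows from \eqref{easy}, \eqref{Vt} and \eqref{kap}.

(b) Let $0<s\le R\sqrt T$. The ratio $V_{ss}/T$ is a fixed positive continuous function of $(\bar\tau/T,s/\sqrt T)\in[\eps,1]\times\bR$. We apply Lemma \ref{local}(1) with $c=T$ and $\Psi(v,a)=(v^2-a)/2$. It gives $\Gamma=\frac12V_{ss}+\frac12\lambda^2s^2+o(T)$, which suffices by \eqref{Vt}.

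(c) Let $s>R\sqrt T$. Here $G_{ss}=0$, so $V_\tau\le\lambda^2T/2$. We have $1/u\le s$, and $V_{ss}\ge\eps^2T(3s/\sqrt T)^{-3/2}$ on $[s,2s]$. Hence $D_V(1/u)\ge\eps^2\sqrt R/(11\lambda^2)$. Fix $R$ such that this is at least $1$ and $R^2\ge4C_0$. Lemma \ref{local}(2) gives
$$
\Gamma\ge\lambda^2T-C_0(1+\lambda^2T/R^2)\ge\lambda^2T/2 .
$$

\smallskip
\emph{Step 4: lower bound.} Let $\rho=T'\wedge\inf\{t:S(t)\le-T\}$, with $T>|s_0|$. There are no negative jumps, so $S\ge-T$ on $[0,\rho]$. On this interval we use the strategy of Theorem \ref{ver}(2) with horizon $T'$, which is bounded there. Optional stopping gives
$$
\bE\bigl[e^{-X(\rho)-V(T'-\rho,S(\rho))}\bigr]\le e^{-V(T',s_0)} .
$$
Write $s=S(\rho)$ and $\bar\tau=T-\rho$. On $(\rho,T]$ we use Lemma \ref{static} with the bounded exposure $u=-\lambda s^-$. By \eqref{kap}, the conditional certainty equivalent of this period is at least $\frac12(1-\eps)\lambda^2\bar\tau(s^-)^2-CT$. By \eqref{Gb}, the value $V(T'-\rho,s)$ exceeds this amount by at most
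$$
CT+\Bigl[\frac{\lambda^2\bar\tau^2}4-\frac{\eps\lambda^2\bar\tau}2(s^-)^2\Bigr]+\Bigl[4\eps^2T^{3/2}s^--\frac{\eps\lambda^2\bar\tau}2(s^-)^2\Bigr].
$$
Either $\bar\tau=\eps T$ or $s^-=T$, so for large $T$ the first bracket is at most $\eps^2\lambda^2T^2/4$. Since $\bar\tau\ge\eps T$, the second bracket is at most $8\eps^2T^2/\lambda^2$. The tower property now gives
$$
\liminf_{T\to\infty}\frac{\cC(T)}{T^2}\ge(1-3\eps)k\lambda^2-\eps-\eps^2\Bigl(\frac{\lambda^2}4+\frac8{\lambda^2}\Bigr).
$$
Letting $\eps\to0$ here and in Step 2 completes the proof. \qed

\end{document}
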